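# Placing and Scheduling Sensors under Time-Varying Objectives: A Tight Approximation for a Fixed Number of Slot Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to place at most $m$ sensors and divide them among $k$ time slots so that the worst slot is monitored as well as possible. Krause, Rajagopal, Gupta and Guestrin gave a $1/6$-approximation when all slots are evaluated by the same monotone submodular function. The best published ratio for their problem is $1/3$, or $2/5$ when the number of sensors is unrestricted.

We raise the ratio to $1-1/e-\varepsilon$, and we also let the sensing objective change over time. Each slot may use any one of $q$ unrelated normalized monotone submodular functions, where $q$ is fixed and $k$ is arbitrary. Our algorithm is randomized, serves every slot and never exceeds the budget. It runs in polynomial time, with an exponent that depends on $q$ and $\varepsilon$. The constant $1-1/e$ is NP-hard to exceed even for one slot, and NP-hard to approach when $q$ is unrestricted.

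**Keywords:** sensor scheduling, max-min allocation, submodular functions, approximation algorithms

## 1 Introduction

A battery-powered sensor network lasts $k$ times longer if its sensors are split into $k$ groups that take turns. When an event must not be missed, such a network is only as good as its weakest group. Krause et al. (2008) proposed choosing the locations and the groups together so as to maximize the quality of that group. Their algorithm, eSPASS, obtains $1/6$ of the optimum. Boehmer (2026) improved this to $1/3$, and to $2/5$ when every location may be used.

Both results assume that sensing quality is measured in the same way at all times. However, the informative locations on a highway differ between the morning rush, the evening rush and the night. A schedule may have many slots, each belonging to one of a few such regimes. The regimes then compete for locations that they value differently. Already for two regimes, we know of no earlier polynomial-time constant-factor approximation.

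In this paper, we determine the best possible ratio for any fixed number of regimes, which we call *types*. Our main contributions are:

- We give a randomized $(1-1/e-\varepsilon)$-approximation for balanced placement and scheduling with a fixed number of monotone submodular types, any number of slots and any budget. With no budget, this is the submodular Santa Claus problem with a fixed number of agent types.
- We show how to complete a schedule that misses a small fraction of the slots, without additional budget.
- We extend the guarantee to a fixed number of regional quotas. We also extend it to objectives that mix a fixed number of base functions with weights of bounded ratio.

The result is theoretical. The degree of the polynomial running time is very large, and we do not improve on the speed of eSPASS.

## 2 Problem Statement

### 2.1 Placement and scheduling with several types

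Let $\mathcal V$ be a set of $n$ locations. We are given monotone submodular functions $F_1,\dots,F_q$ on $\mathcal V$ with $F_i(\emptyset)=0$. They are accessed by value queries, and their values are rationals of polynomial length. Slot $t\in\{1,\dots,k\}$ has a type $i(t)$, and there are $k_i$ slots of type $i$. The problem is

$$\mathrm{OPT}=\max\ \min_t F_{i(t)}(\mathcal A_t)\quad\text{over disjoint }\mathcal A_1,\dots,\mathcal A_k\subseteq\mathcal V\text{ with }\Big|\bigcup_t\mathcal A_t\Big|\le m. \tag{1}$$

For $q=1$, this is the balanced problem of Krause et al. We may assume $k\le n$, since otherwise $\mathrm{OPT}=0$.

### 2.2 Fixing a target

Following Krause et al., we guess a target $0<Q\le\mathrm{OPT}$ and truncate. The functions $f_i=\min\{F_i/Q,1\}$ are monotone and submodular, and some feasible *reference schedule* $O_1,\dots,O_k$ has value $1$ in every slot. Put $\rho=1-1/e$ and assume $\varepsilon\le 1/100$. We will find a schedule with value at least $\rho-7\varepsilon$ in every slot.

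We omit the index $i$ when the type is clear. We write $f(S\mid U)=f(S\cup U)-f(U)$, and $z(S)=\sum_{v\in S}z_v$ for a vector $z$. For $z\ge0$, the random set $Y(z)$ contains each $v$ independently with probability $1-e^{-z_v}$.

## 3 A linear relaxation

### 3.1 Heads and tails

We describe each group by its first $R$ locations and a fractional remainder. The constant $R$ is fixed in Section 4.2. Add $kR$ dummy locations, which have no value and do not count towards the budget.

A *head* $H$ consists of a type and a sequence $(h_1,\dots,h_R)$ of distinct locations in greedy order. That is, $h_j$ maximizes $f(\cdot\mid\{h_1,\dots,h_{j-1}\})$ among $h_j,\dots,h_R$. Its *$r$-prefix* is $H^r=\{h_1,\dots,h_r\}$, and its *core* is $H^2$.

There is a variable $x_H$ for each head. There is a variable $y_{H,v}$ for each $v\notin H$ that satisfies $f(v\mid H^r)\le1/r$ for all $1\le r\le R$. The *load* of $v$ is $\lambda_v=\sum_{H\ni v}x_H+\sum_Hy_{H,v}$. The constraints are

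$$x,y\ge 0,\qquad y_{H,v}\le x_H,\qquad \sum_{H\text{ of type }i}x_H=k_i,\qquad\lambda_v\le1,\qquad\sum_{v\text{ not dummy}}\lambda_v\le m, \tag{2}$$

$$x_Hf(S\cup H)+\sum_vy_{H,v}f(v\mid S\cup H)\ge x_H\qquad\text{for all heads }H\text{ and sets }S. \tag{3}$$

A *point* is a solution of (2), denoted simply by $x$. If $x_H>0$, the *$r$-tail* of $H$ at this point is the vector $w^{H,r}=y_H/x_H+\mathbf 1_{H\setminus H^r}$.

**Lemma 3.1.** *The reference schedule gives an integral point $x^\circ$ that satisfies (3). At any point, every $v$ in the support of $w^{H,r}$ has $f(v\mid H^r)\le1/r$, and inequality (3) for $H$ and $S$ implies*

$$f(S\cup H^r)+\sum_vw^{H,r}_vf(v\mid S\cup H^r)\ge1. \tag{4}$$

All lemmas and the main theorem are proved in the Appendix.

### 3.2 Requests and tests

We enforce (3) only where we need it. Our algorithm makes a constant number of *requests*. Each request asks for a point that satisfies some additional equations, which hold at $x^\circ$ if our guesses about $x^\circ$ are right.

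To *test* a distribution on sets $S$, we draw polynomially many samples and check (3) for all heads and all points obtained so far. A violation is returned to the ellipsoid method as a cut. If there is no violation, then with high confidence a random $S$ violates some inequality with probability at most $1/M$, for a constant $M$ chosen below. The same bound holds for convex combinations of the points.

The lemmas of Section 4 assume that the requests have been answered and that the tests pass. The proof of Theorem 4.1 removes this assumption.

### 3.3 Why direct rounding is not enough

eSPASS begins by giving each valuable location a slot of its own. With two types this is unsafe, because that location may be indispensable to the other type. Independent rounding is also insufficient. A group may owe its value to a few locations, in which case the value is not concentrated. Even if only a tiny fraction of the slots fail, the objective in (1) can be zero.

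## 4 The tSPASS algorithm

### 4.1 Algorithm overview

Our algorithm, tSPASS (for *typed* SPASS), serves most slots at value about $\rho$. It serves a small fraction, called *donors*, at value nearly $1$. A donor can give up a third of its value and stay above $\rho$, and we use these donations to serve the slots that were missed.

1. Sort the heads into constantly many classes, and the locations into constantly many colors. With donations, any two locations of the right colors can serve a slot of a given class.
2. Find a point that has a nearly integral weight in each class and supplies enough donors.
3. Convert this point into *gadgets*, which are collections of donors, and *menus*, which are flexible plans for single slots.
4. Draw gadgets and menus at random, and resolve their conflicts.
5. Fill each missed slot from a gadget and two unused locations.

**Theorem 4.1.** *Fix $q\ge1$ and $\varepsilon>0$. For any normalized monotone submodular functions $F_1,\dots,F_q$, any number of slots and any budget, the randomized algorithm* tSPASS *returns a feasible solution of (1). With high probability, this solution satisfies*

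$$\min_tF_{i(t)}(\mathcal A_t)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

*The running time and the number of value queries are polynomial in the input size, with an exponent depending on $q$ and $\varepsilon$.*

For $k=1$, Problem (1) contains maximum coverage, where ratio $1-1/e+\varepsilon$ is NP-hard (Feige, 1998). For unrestricted $q$, any ratio above $1/2$ is NP-hard, even with additive functions (Bezáková and Dani, 2005).

### 4.2 Algorithm details

**Constants.** The numbers of points, families, classes and colors constructed below are bounded in terms of $q$ alone. Let $P$ be a common bound. We write $a\ll b$ to mean that $b$ is a sufficiently large integer in terms of $a$ and all earlier constants. Choose $P,1/\varepsilon\ll s\ll M$. Given a threshold $T$, choose

$$M,T\ll r_0\ll\tfrac1{\delta_0}\ll\tfrac1\beta\ll\tfrac1\gamma\ll\tfrac1\eta\ll\Lambda\ll r\ll\tfrac1\sigma\ll L\ll\tfrac1\zeta\ll W\ll T'.$$

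Do this for thresholds $T_0,\dots,T_P$, where $T_0=1$ and $T_{j+1}=T_j'$. Let $R$ be the largest of the $P+1$ values of $r$. Throughout, $O(\cdot)$ hides factors that depend only on $q$, $\varepsilon$ and $s$.

**Classifying heads.** To *measure* a set $J$ of heads, guess the integer $x^\circ(J)$. Then request a point that agrees with this guess and with all earlier guesses. Let $\kappa(J)$ be the largest weight of $J$ among the points obtained so far, attained at $x^J$. No later point gives $J$ more weight.

If $\kappa(J)>0$, let $\mu_J$ be the distribution on $J$ proportional to $x^J$. Let $w^J$ be the mean $r$-tail at $x^J$ under $\mu_J$.

Split $h_3,\dots,h_r$ into three *pieces* according to the index modulo $3$. A *$J$-sample* consists of $s$ independent heads from $\mu_J$, with one uniformly chosen piece of each. Let $U_J$ be the union of these pieces and an independent copy of $Y(sw^J)$.

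**Lemma 4.2.** *Suppose the heads of $J$ have one type and $\kappa(J)>0$. We can find a set $Z$ and a head $H\in J$ such that $f(Z\cup H^2)\ge0.99$, and $\mathbb E f(Z\mid U_J)\le2/\sqrt s$ for each of the $P+1$ values of $r$.*

For each type, let $J_1$ be the set of all its heads. For $\ell=1,2,\dots$, measure $J_\ell$. If $\kappa(J_\ell)=0$, declare $J_\ell$ a *family* and stop. Otherwise take $Z_\ell$ from Lemma 4.2, and put

$$g_\ell(S)=f(Z_1\cup\dots\cup Z_\ell\cup S),\qquad J_{\ell+1}=\{H\in J_\ell:g_\ell(H^2)<0.98\}.$$

Divide $J_\ell\setminus J_{\ell+1}$ into *families of level $\ell$* according to $\lfloor100g_\ell(h_1)\rfloor$.

For $\ell\ge2$, the head given by Lemma 4.2 has $g_{\ell-1}(H^2)<0.98$ and $g_\ell(H^2)\ge0.99$. Submodularity gives $g_\ell(\emptyset)>g_{\ell-1}(\emptyset)+0.01$. Hence each type has at most $100$ levels.

Measure every family, and let $\bar x$ be the average of all points obtained. There are at most $P$ families, so for one of our thresholds $T$, no family $\Phi$ has $\kappa(\Phi)\in(T,T']$. Fix this threshold and its constants. Call $\Phi$ *small* if $\kappa(\Phi)\le T$, and *large* otherwise.

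For a large family of level $\ell$, a pair $(u,v)$ is *good* if $g_\ell(\{u,v\})\ge2/3-0.02$. Two heads *fit* $(u,v)$ if $u$, $v$ and their four core entries can be arranged into three good pairs.

**Lemma 4.3.** *Every large family $\Phi$ can be split into three parts with the following property. Let $u$ be the first location of a head in some part, and $v$ the second location of a head in the same part. Then two independent heads from $\mu_\Phi$ fit $(u,v)$ with probability at least $1/108$.*

For each part, consider the set of first locations and the set of second locations of its heads. The *colors* are the cells of the Venn diagram of all these sets and the set of dummies. A *class* consists of the heads of one part with given colors of $h_1$ and $h_2$. Thus Lemma 4.3 applies to any $u,v$ having the two colors of a class.

**Making the counts integral.** Guess $x^\circ(K)$ for each class $K$, and guess the heads that $x^\circ$ uses in small families. Request a last point $x^*$ that agrees with all guesses, with $x^*_H=1$ for the guessed heads.

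Each guessed head gets a *special slot*, so there are at most $PT$ special slots. Such a slot receives $H^{r_0}$, and has the *tail vector* $(1-3\varepsilon)w^{H,r_0}$, taken at $x^*$. Let $V_0$ be the union of these disjoint prefixes.

**Lemma 4.4.** *We can find $\delta\in[\delta_0,(10P)^P\delta_0]$ such that $x=(1-\delta)x^*+\delta\bar x$ gives every class $K$ a weight within $1/(10P)$ of an integer $n_K$. For each type $i$, the numbers $n_K$ and the number of special slots add up to $k_i$.*

From now on $x$ is this point, and $\lambda$ is its load vector.

**Gadgets.** A random *gadget* for a large family $\Phi$ of level $\ell$ consists of two *exchangers* and three *kits*, all independent.

- An exchanger is a head drawn from $\mu_\Phi$.
- A kit consists of a $J_j$-sample for each $j\le\ell$, together with the tail vector $s\sum_{j\le\ell}w^{J_j}$.

Every head in the gadget is a *donor* and is meant to serve one slot. A donor in a large family has as its tail vector $M$ times the mean $r$-tail of that family at $\bar x$.

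Give the gadgets of $\Phi$ total weight $\beta\kappa(\Phi)$. Let $\pi_H$ be the weighted number of occurrences of $H$ in all gadgets. Each set $J$ sampled by a gadget of $\Phi$ contains $\Phi$, so

$$\kappa(\Phi)\mu_J\le\kappa(J)\mu_J\le x^J\le P\bar x. \tag{5}$$

Consequently $\pi\le O(\beta)\bar x\le x$. Put $x'=x-\pi$.

**Menus.** A *menu* for a class $K$ consists of disjoint *columns* $I_1,\dots,I_r$ and a vector $z$ with entries in $[0,\zeta]$. Each column is a set of $L$ locations of one color, and the first two columns have the colors of $K$. The tail vector of the menu is $(1-3\varepsilon)z$. A *transversal* contains one location from each column.

**Lemma 4.5.** *Suppose $x'(K)\ge W$. Let $H$ be drawn from $K$ in proportion to $x'$, with tails taken at $x$. We can compute a distribution over menus for $K$ with the following properties.*

*(a) $\Pr[v\in I_c]/L\le(1+2\gamma)\Pr[h_c=v]$ for all $v$ and $c$, and $\mathbb Ez\le(1+2\gamma)\mathbb Ew^{H,r}$.*

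*(b) Each menu has a vector $\omega$ with entries in $[0,2\zeta]$ and total at most $2$, such that for every set $X$ with $\omega(X)\le\varepsilon/4$ and every transversal $U$,*

$$\Pr\big[f\big(U\cup(Y((1-3\varepsilon)z)\setminus X)\big)<\rho-7\varepsilon\big]\le\gamma.$$

Give these menus total weight $x'(K)$. Classes with $x'(K)<W$ get no menus.

**Rounding.** Gadgets and menus are called *plans*. Define

$$a_v=\sum_{H\text{ in a large family},\ v\in H^r}x_H,\qquad b_v=\lambda_v-a_v-(1-\delta)\mathbf 1[v\in V_0]\ \ge 0 .$$

We track at most $3P$ *resources*:

1. For each class $K$, the number of menus and donors in $K$. Its capacity is $x(K)$.
2. For each color $C$, the number of columns and donor entries of color $C$ in positions $3,\dots,r$. Its capacity is $c(C)=\sum_Hx_H|(H^r\setminus H^2)\cap C|$, summed over large families.
3. For each color $C$, the total mass of the tail vectors on $C$. Its capacity is $b(C)$.

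Discard every gadget that has a donor from a small family, or whose $r$-prefixes meet each other or $V_0$. Then discard every plan that uses more than a $1/L$ fraction of some capacity. Draw each remaining plan an independent Poisson number of times, with mean $1-3\gamma$ times its weight.

Independently, give each class $K\subseteq\Phi$ two *pools*, one for each core position. Let $C$ be the color of that position. If $|C|\le\kappa(\Phi)^3$, the pool is $C$. Otherwise the pool consists of $n_K$ uniformly random locations of $C\setminus V_0$, which we call *reserved*. The reserved pools are chosen to be disjoint.

Let $d_v$ be the expected number of drawn gadgets that have $v$ in an $r$-prefix. Put

$$p_v=(1-\varepsilon)b_v+\sigma,\qquad\phi_v=(1-p_v)e^{-d_v}.$$

Let $\alpha_v$ be $1/L$ times the number of drawn menus that have $v$ in a column. Let $\tau$ be the sum of the tail vectors of all drawn plans and special slots. Call $v$ *overloaded* if $\alpha_v>\phi_v+2\sigma$ or $\tau_v>p_v$. Let $X$ consist of $V_0$, the $r$-prefixes of the drawn donors, and the reserved and overloaded locations. Assign locations as follows.

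1. Each donor receives the locations of its $r$-prefix that are neither reserved nor in another drawn donor's $r$-prefix.
2. *Mark* each $v$ independently with probability $p_v$.
3. Join each column to each of its unmarked locations $v\notin X$ with weight $1/(L(\phi_v+2\sigma))$. Scale down to $1$ any column whose total exceeds $1$. This is a fractional bipartite matching. Draw an integral matching with these marginals, and give each menu its matched locations.
4. Independently give each marked $v\notin X$ to at most one tail, choosing a tail with vector $z$ with probability $(1-e^{-z_v})/p_v$.
5. For each color $C$, take back tail locations until at most $b(C)$ remain. Any plan that loses a location here *fails*, along with all its donors.

Apart from the failures in step 5, success is defined as follows. A menu *succeeds* if all its columns are matched and its set has value at least $\rho-7\varepsilon$. A donor *succeeds* if its set has value at least $0.65$ after the removal of any one piece. Failed menus and donors release their locations.

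The *contents* of a kit are its tail locations and the locations of its chosen pieces that their donors received. A gadget of level $\ell$ is *intact* if three conditions hold: all its donors succeed, both exchangers hold their cores, and the contents $S$ of each kit satisfy $f(Z_1\cup\dots\cup Z_\ell\mid S)\le0.01$. The number of *vacancies* in $K$ is $n_K$ minus the number of successful menus and donors in $K$.

**Lemma 4.6.** *With probability at least $1/2$, all of the following hold.*

*(a) No resource capacity is exceeded.*

*(b) Every special slot has value at least $\rho-7\varepsilon$.*

*(c) Every large family $\Phi$ has at most $\beta\kappa(\Phi)/1000$ vacancies.*

*(d) For every class $K\subseteq\Phi$ and all $u,v$ from its two pools, more than $\beta\kappa(\Phi)/1000$ intact gadgets of $\Phi$ have exchangers that fit $(u,v)$.*

**Filling the vacancies.** For each vacancy, take an unused location from each pool of its class, serving the reserved pools first. Choose an unused intact gadget of its family whose exchangers fit these two locations. Form the three good pairs, and add the contents of one kit to each. The three resulting sets serve the vacancy and the slots of the two exchangers.

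**Lemma 4.7.** *Under the conclusions of Lemma 4.6, this step can be completed. It produces a feasible schedule in which every slot has value at least $\rho-7\varepsilon$.*

## 5 Mixed Objectives and Regional Quotas

The objective may drift between regimes, so that no two slots have the same function.

**Corollary 5.1.** *Fix $d$, $\Delta$ and $\varepsilon$. Theorem 4.1 also holds if slot $t$ has objective $\sum_{j=1}^d\theta_{tj}G_j$, where the $G_j$ are given normalized monotone submodular functions and the given weights satisfy $\theta_{tj}\in\{0\}\cup[1,\Delta]$.*

To see this, round the nonzero weights down to powers of $1+\varepsilon$. At most $(2+\log_{1+\varepsilon}\Delta)^d$ types remain, and every value changes by a factor of at most $1+\varepsilon$.

**Corollary 5.2.** *Theorem 4.1 also holds under a fixed number of additional constraints $|\mathcal V_j\cap\bigcup_t\mathcal A_t|\le m_j$, where the $m_j$ are integers and the regions $\mathcal V_j$ may overlap.*

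For this, add $\lambda(\mathcal V_j)\le m_j$ to (2), and include the regions among the sets that define the colors. The bound $P$ now also depends on the number of regions. The proof of Lemma 4.7 verifies every integer cap on a union of colors.

## 6 Related Work

**Sensor scheduling.** Krause et al. (2008) introduced Problem (1) for $q=1$ and proved the ratio $1/6$. They also noted that the welfare algorithm of Vondrák (2008) raises it to $(e-1)/(3e)$. Without a budget, their problem amounts to computing a maximin share. For that problem, Ghodsi et al. (2018) obtained $1/3$, and Ben Uziahu and Feige (2023) obtained $10/27$. Boehmer (2026) obtained $2/5$ without a budget and $1/3$ with one.

**Max-min allocation.** For general submodular valuations, Bamas et al. (2025) give a polynomial-time approximation with ratio $n^{-\varepsilon}$. Two special cases are close to ours. Chekuri et al. (2010) obtain $1-1/e-\varepsilon$ for a fixed number of *agents*, whereas we fix only the number of types. For a fixed number of *additive* types there are approximation schemes (Jansen and Maack, 2019; see also Nguyen and Rothe, 2020). Items of equal value are interchangeable in the additive case, but not in ours.

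**Techniques.** Several ingredients are borrowed.

- Inequalities (3), and their analysis by a Poisson process, follow Calinescu et al. (2007).
- Guessing important elements so that the remainder is concentrated follows Chekuri et al. (2010).
- Generating cuts when rounding fails goes back to Carr et al. (2000). Rohwedder and Zenklusen (2026) use this approach with submodular objectives.
- Lemma 4.5 uses the decomposition method of Carr and Vempala (2002), and the argument of Erdős (1964) for finding complete partite subhypergraphs.
- Gadgets are an instance of the absorbing method of Rödl et al. (2006). In a similar spirit, Feige and Grinberg (2026) serve leftover agents with additive valuations by repartitioning a few bundles at a time.

## 7 Conclusions

For any fixed number of monotone submodular sensing objectives, the approximation threshold of balanced placement and scheduling is $1-1/e$, the same as for placing a single group of sensors. Our algorithm is randomized and far from practical. We leave open whether the exponent of its running time can be made independent of $q$ and $\varepsilon$, and whether the guarantee extends to unequal sensor costs.

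## A Proofs

We use six standard facts. In the first four, $f$ is normalized, monotone, submodular and at most $1$, and $U$ is a fixed set.

**(F1)** In an ordered set $S$, let the *contribution* of a location be its marginal value given its predecessors. Every subset of $S$ is worth at least its total contribution. Hence deleting $X$ from $S$ lowers $f(U\cup S)$ by at most the contribution of $S\cap X$.

Let $\omega^z_v$ be the expected contribution of $v$ to $Y(z)$ in a fixed order. Then $\omega^z\le z$, and the total of $\omega^z$ is at most $1$. Deleting a fixed set $X$ from $Y(z)$ lowers $\mathbb Ef(U\cup Y(z))$ by at most $\omega^z(X)$.

**(F2)** The function $\psi(t)=\mathbb Ef(U\cup Y(tz))$ has derivative $\sum_vz_v\mathbb Ef(v\mid U\cup Y(tz))$, so it is concave. Thus $\psi'(t)\le1/t$, and $\psi(t)\ge t\psi(1)$ for $t\le1$. Also $\psi(1)\ge\int_0^1e^{t-1}(\psi+\psi')\,dt$.

**(F3)** If $f(v\mid U)\le\eta$ on the support of $z$, then $f(U\cup Y(z))$ has variance at most $\eta$. Indeed, the Efron–Stein inequality bounds the variance by $\mathbb E\sum_{v\in Y}f(v\mid U\cup (Y\setminus\{v\}))^2$. These marginals are at most $\eta$ each and sum to at most $1$.

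**(F4)** For i.i.d. random sets $S_1,S_2,\dots$, the sequence $\mathbb Ef(U\cup S_1\cup\dots\cup S_j)$ is concave in $j$. In particular, its $j$-th increment is at most $1/j$.

**(F5)** Suppose an event has probability at least $\varepsilon$ in a product of $r$ probability spaces. Draw $L$ independent samples from each space. Then all $L^r$ resulting tuples lie in the event with probability at least $\varepsilon^{L^r}$. This follows by applying Jensen's inequality to one coordinate at a time.

**(F6)** Suppose plans are drawn independent Poisson numbers of times, and each adds between $0$ and $h$ to a sum of mean $\mu$. Then the sum has variance at most $h\mu$. To find the expected number of drawn plans with some property, add one fixed plan to an independent draw and compute the probability that it has the property. Then sum over plans, weighted by their Poisson means (the Mecke formula).

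We also record one consequence of (4). Let $H$ be a random head of one type with mean $r$-tail $w$, and test $Y(tw)$. Averaging (4) and applying (F2) gives, for $Y(tw)$ independent of $H$,

$$\mathbb E\big[1-f(H^r\cup Y(tw))\big]\le1/t+1/M. \tag{6}$$

*Proof of Lemma 3.1.* Add $R$ private dummies to each $O_t$ and order it greedily. Let $H$ consist of the first $R$ locations. Set $x_H=1$, and set $y_{H,v}=1$ for the other locations.

In a greedy order, the contributions are nonincreasing and sum to at most $1$. So every location $v$ after position $r$ satisfies $f(v\mid H^r)\le f(h_r\mid H^{r-1})\le1/r$. This shows that the variables just used exist. Together with the definition of $y$, it also proves the claim about supports.

Constraints (2) are immediate, and (3) follows from $f(O_t)=1$ and submodularity. To derive (4) from (3), use $f(S\cup H)\le f(S\cup H^r)+\sum_{v\in H\setminus H^r}f(v\mid S\cup H^r)$ and $f(v\mid S\cup H)\le f(v\mid S\cup H^r)$. □

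*Proof of Lemma 4.2.* Draw $H$ from $\mu_J$. Let $w$ be the mean $R$-tail, and put $Z=(H\setminus H^2)\cup Y(1000w)$. By (6) and Markov's inequality, $f(Z\cup H^2)\ge0.99$ with probability at least $4/5$.

Fix one of the values of $r$. The set $Z$ is covered by the three pieces of $H$ and a remainder that contains each $v$ with probability at most $1000w^J_v$. Take $U_J$ independent of $Z$. By (F4), the expected marginal values of the three pieces given $U_J$ sum to at most $3/s$. By (F2), the remainder has expected marginal value at most $1000/s$.

Hence $\mathbb E_{U_J}f(Z\mid U_J)\le1/\sqrt s$ holds for all $P+1$ values of $r$, except with probability $1003(P+1)/\sqrt s\le1/5$. We repeat the draw until both conditions are confirmed. The factor $2$ in the statement allows for estimating the expectation by sampling. □

*Proof of Lemma 4.3.* Write $g=g_\ell$, and call a pair *bad* if it is not good. Call the first locations of heads in $\Phi$ *left*, and their second locations *right*. If $u$ is left and $v=h_2(H)$ is right, then

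$$g(u)+g(v)\ge g(u)+0.98-g(h_1(H))>0.97.$$

Let $(h_1,h_2)$ be any core in $\Phi$. The pairs $(h_1,v)$, $(u,v)$ and $(u,h_2)$ cannot all be bad, since then

$$0.98\le g(h_1,h_2)\le g(h_1,v)+[g(u,v)-g(v)]+[g(u,h_2)-g(u)]<1.94-0.97.$$

This gives the following rule for $H,H'\in\Phi$.

(∗) The pair $(h_1(H),h_2(H'))$ is good if $h_1(H)$ and $h_1(H')$ are bad with a common right location. It is also good if $h_2(H)$ and $h_2(H')$ are bad with a common left location.

Suppose some left location is bad with $h_2(H)$ for a set of heads $H$ of $\mu_\Phi$-measure at least $1/3$. Then let $\Psi$ be this set. Otherwise let $\Psi=\Phi$. Let $\nu$ be $\mu_\Phi$ conditioned on $\Psi$. For each $D\in\Psi$ and a random $D'\sim\nu$, the pair $(h_1(D),h_2(D'))$ is bad with probability less than $1/3$. In the first case the probability is zero by (∗), and in the second case the bound holds by assumption.

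Now define the parts, with $D\sim\nu$:

- The first contains the heads $H$ for which $(h_1(H),h_2(D))$ is bad with probability more than $1/2$.
- The second contains the other heads for which $(h_1(D),h_2(H))$ is bad with probability more than $1/2$.
- The third contains the rest.

Two events of probability more than $1/2$ intersect. So in the first two parts, (∗) shows that $(u,v)$ is good. Cores are good, so any two heads fit.

For the third part, draw $D,D'$ from $\mu_\Phi$. Both lie in $\Psi$ with probability at least $1/9$. Given this, $(u,h_2(D))$ is good with probability at least $1/2$. Given $D$ as well, $(h_1(D'),v)$ and $(h_1(D),h_2(D'))$ are both good with probability at least $1/2-1/3$. The product of these bounds is $1/108$. □

*Proof of Lemma 4.4.* We have $x(K)=x^*(K)+\delta(\bar x(K)-x^*(K))$, and $x^*(K)$ is an integer. Apply Dirichlet's simultaneous approximation theorem to the at most $P$ numbers $\delta_0(\bar x(K)-x^*(K))$. It gives an integer $1\le j\le(10P)^P$ whose product with each of them is within $1/(10P)$ of an integer. Take $\delta=j\delta_0$.

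For each type, the weight of its small families differs from its number of special slots by at most $\delta PT$. So the sum in the statement is an integer within $1/10+\delta PT<1$ of $k_i$. □

*Proof of Lemma 4.5.* Consider vectors with a coordinate $(v,c)$ for each location $v$ and position $c\le r$, and a tail coordinate for each $v$. The *usage* of a head is $1$ at each $(h_c,c)$ and $w^{H,r}$ on the tail coordinates. Let $\bar u$ be its mean. The usage of a menu is $1/L$ at each $(v,c)$ with $v\in I_c$, and $z$ on the tail coordinates. Property (a) says that the mean usage of the menus is at most $(1+2\gamma)\bar u$.

It suffices to find, for any prices $\mathbf p\ge0$, a menu that satisfies (b) and has price at most $(1+2\gamma)\mathbf p\cdot\bar u$. Indeed, such a procedure separates every $(\mathbf p,t)$ from the system

$$\mathbf p\ge0,\qquad(1+2\gamma)\mathbf p\cdot\bar u\le t-1,\qquad\mathbf p\cdot\text{usage}\ge t\ \text{ for all menus satisfying (b)}.$$

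The ellipsoid method then proves infeasibility using polynomially many menus. By Farkas' lemma, a convex combination of those menus satisfies (a).

*Choosing a group.* Put $\bar p=\mathbf p\cdot\bar u$. By Markov's inequality, the heads of price at most $(1+\gamma)\bar p$ have probability at least $\gamma/2$. Round the prices of their $r$ entries up to multiples of $\gamma\bar p/r$. (If $\bar p=0$, no rounding is needed.) Group these heads by the rounded price and the color of every entry.

The number of groups is bounded in terms of $r$, $\gamma$ and $P$. Since $x'(K)\ge W$, some group has $x'$-weight at least $1/\zeta$. In that group, let $\nu_c$ be the distribution of $h_c$, and let $z$ be the mean $r$-tail. Loads are at most $1$, so all entries of $\nu_c$ and $z$ are at most $\zeta$. Any menu with this vector $z$, and with each $I_c$ in the support of $\nu_c$, has price at most $(1+2\gamma)\bar p$.

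*Making tail marginals small.* Let $j=\lceil\log_2(2/\gamma)\rceil$ and $z^0=z/(2j)$. Start with $Z=\emptyset$, and let $E=\{v:f(v\mid Z)>\eta\}$. By (F2), $\sum_vz_v\mathbb Ef(v\mid Y(z^0))\le2j$. So while $z(E)>\Lambda$, sampling finds some $v\in E$ with $\mathbb Ef(v\mid Y(z^0))\le3j/\Lambda$. Add it to $Z$ and update $E$.

Each addition raises $f(Z)$ by more than $\eta$. The process therefore stops with

$$z(E)\le\Lambda,\qquad\mathbb Ef(Z\mid Y(z^0))\le\frac{3j}{\eta\Lambda}\le\frac\varepsilon4. \tag{7}$$

Let $z^1$ be $z$ with the entries in $E$ set to zero.

*Choosing the columns.* In (4), each term with $v\in E$ is at most $w_v^{H,r}/r$. Averaging (4) over the group gives

$$f(S)+\sum_v\hat z_vf(v\mid S)\ge1-\Lambda/r,\qquad\text{where }\hat z=z^1+\sum_c\nu_c.$$

Test $S=Z\cup Y(t\hat z)$ with $t$ uniform in $[0,1]$. By (F2),

$$\mathbb Ef(Z\cup Y(\hat z))\ge\rho(1-\Lambda/r)-1/M\ge\rho-\varepsilon.$$

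The set $Y(\nu_c)$ consists of a Poisson number, with mean $1$, of independent draws from $\nu_c$. By (F4) and Jensen's inequality, replacing it by exactly one draw does not lower the expectation.

So $\Gamma(U)=\mathbb Ef(Z\cup U\cup Y(z^1))$ has mean at least $\rho-\varepsilon$ for $U\sim\nu_1\times\dots\times\nu_r$. Since $\Gamma\le1$, we have $\Gamma(U)\ge\rho-2\varepsilon$ with probability at least $\varepsilon$.

Form each $I_c$ from $L$ independent draws from $\nu_c$. By (F5), with probability at least $\varepsilon^{L^r}-(rL)^2\zeta\ge\varepsilon^{L^r}/2$, all draws are distinct and all transversals have $\Gamma(U)\ge\rho-2\varepsilon$. By repeating and estimating, we obtain columns with $\Gamma(U)\ge\rho-2.5\varepsilon$ for every transversal.

*Verifying (b).* Take $\omega=\omega^{z^0}+\omega^{z^1}$. Suppose $\omega(X)\le\varepsilon/4$, and put $Y=Y((1-3\varepsilon)z)\setminus X$.

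By (7) and (F1), $\mathbb Ef(Z\mid Y(z^0)\setminus X)\le\varepsilon/2$. So this marginal value is at most $\varepsilon$ with probability at least $1/2$. The set $Y$ can be coupled to contain $j$ independent copies of $Y(z^0)\setminus X$. Hence $f(Z\mid Y)\le\varepsilon$, except with probability $2^{-j}\le\gamma/2$.

By (F1) and (F2),

$$\mathbb Ef(Z\cup U\cup(Y\setminus E))\ge(1-3\varepsilon)(\rho-2.75\varepsilon)\ge\rho-5\varepsilon.$$

By (F3), this random value is at least $\rho-6\varepsilon$, except with probability $\eta/\varepsilon^2\le\gamma/2$. When both events hold, $f(U\cup Y)\ge f(Z\cup U\cup Y)-f(Z\mid Y)\ge\rho-7\varepsilon$. □

*Proof of Lemma 4.6.* We first analyze the assignment before step 5, and account for that step afterwards.

*Discarded plans.* Gadgets that use a small family have total weight at most $O(\beta)PT$. Those that meet $V_0$ have total weight at most $|V_0|$. Two given prefixes in a gadget of $\Phi$ intersect with probability at most $r/\kappa(\Phi)$, so gadgets with intersecting prefixes have total weight $O(r)$.

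By the next paragraph, the weighted use of each resource is at most twice its capacity. So each resource causes plans of weight at most $2L$ to be discarded. In all, the discarded weight is at most $W$.

*Resources.* We have $x'+\pi=x$ and $(1-3\gamma)(1+2\gamma)\le1-\gamma$. By Lemma 4.5(a), the expected use of each resource of the first two kinds is at most $1-\gamma$ times its capacity. In the same way, $\mathbb E\alpha_v+d_v\le a_v$.

The vector $b$ dominates the $r$-tail load of $x$ on large families plus $1-\delta$ times the $r_0$-tails of the special heads. So menus and special slots contribute at most $(1-2\varepsilon)b$ to $\mathbb E\tau$. The vector $b$ also dominates $\delta$ times the whole $r$-tail load of $\bar x$. By (5), and the same bound for the variables $y$, gadgets contribute at most $O(\beta M/\delta)b\le\varepsilon b/2$. Thus $\mathbb E\tau\le(1-3\varepsilon/2)b$.

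By (F6) and Chebyshev's inequality, except with probability $3P/(L\gamma^2)$, the use of every resource is within $\gamma$ times its capacity of its mean. This gives (a). It also gives

$$\tau(C)\le(1-\varepsilon)b(C),\qquad\#\{\text{menus and donors drawn in }K\}\ge(1-4\gamma)x(K)-O(W). \tag{8}$$

*Single locations.* We have $d_v=O(\beta)$ and $1-p_v\ge\varepsilon-\sigma$, so $\phi_v\ge\varepsilon/2$. Moreover,

$$\mathbb E\alpha_v\le1-b_v-d_v\le\phi_v+\sigma,\qquad\mathbb E\tau_v\le p_v-\sigma.$$

One plan adds at most $1/L$ to $\alpha_v$ and at most $\zeta$ to $\tau_v$. For gadgets, the latter holds because their tail entries are $O(M/T')$. By (F6), $v$ is overloaded with probability at most $\sigma/2$, even if one fixed plan is added to the draw.

A color with reserved locations has $|C|>T'^3$, and at most $2P(|C|^{1/3}+1)$ of its locations are reserved. Hence, with or without an added plan,

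$$\Pr[v\text{ is overloaded or reserved}]\le\sigma. \tag{9}$$

Finally, given the plans and pools, a tail with vector $z$ receives a set distributed as $Y(z)\setminus X$.

*Menus.* Add a fixed menu to the draw, and consider one of its columns $I$. Let $\xi_v$ indicate that $v$ is unmarked and lies in no donor's prefix. Then $\mathbb E\xi_v=\phi_v$.

For $u\ne v$, the covariance of $\xi_u$ and $\xi_v$ is at most the expected number of gadgets whose prefixes contain both. For fixed $v$, these numbers sum to $O(r)$. Therefore $\sum_{v\in I}\xi_v/(L(\phi_v+2\sigma))$ has mean $1-O(\sigma)$ and variance $O(r/L)$.

By (9), excluding the rest of $X$ lowers this sum by $O(\sigma+|V_0|/L)$ in expectation. So the column is unmatched with probability $O(\sigma)$. Some column is unmatched with probability $O(r\sigma)\le\gamma$.

Let $\omega$ be the vector from Lemma 4.5(b). The total $\omega$-mass of the donors' prefixes has mean $O(\beta)$, and variance $O(r\zeta)$ by (F6). The rest of $X$ has expected $\omega$-mass at most $2\sigma+2\zeta|V_0|$. By Chebyshev's and Markov's inequalities, $\omega(X)\le\varepsilon/4$ except with probability $\gamma$. Fix plans and pools for which this holds.

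For a transversal $U$, let $B_U$ be the event that $U$ and the menu's tail locations together have value below $\rho-7\varepsilon$. Then $\Pr[B_U]\le\gamma$. The matched transversal depends on the marks, so we need a bound conditional on the marks. We use the tensorization argument of Witsenhausen (1975).

Let $\chi_v$ be the centered indicator that this tail receives $v$. The tail receives $v$ with probability at most $\zeta$, and only if $v$ is marked, which has probability at least $\sigma$. So taking the conditional expectation of $\chi_v$ given the marks multiplies its variance by at most $\zeta/\sigma$.

Expand the indicator of $B_U$ in the orthogonal products $\prod_{v\in S}\chi_v$. By independence across locations, their conditional expectations are again orthogonal, and their squared norms are multiplied by at most $(\zeta/\sigma)^{|S|}$. Hence $\Pr[B_U\mid\text{marks}]$ has variance at most $\zeta/\sigma$.

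It follows that $\Pr[B_U\mid\text{marks}]\le2\gamma$ for all $L^r$ transversals, except with probability $L^r\zeta/(\sigma\gamma^2)\le\gamma$. Given the marks, steps 3 and 4 are independent. Altogether, the menu fails with probability at most $5\gamma$.

*Gadgets.* Add a fixed, undiscarded gadget to the draw. Give each of its tails, with vector $z$, an *ideal* set $Y(z)$, independent of the other plans and the pools. Couple the assignment so that the tail receives this set minus $X$.

The ideal sets meet $V_0$ or the gadget's own prefixes with probability $O(\zeta(r+|V_0|))$. Apart from this, each prefix location or ideal tail location is lost with probability $O(\beta)$, by (9). Thus the expected lost contribution of each donor or kit is $O(\beta)$.

Let $\theta_H$ be the expected amount by which the value of $H^r$ together with its ideal tail set falls short of $1$. Order this set with the prefix first. By Markov's inequality, the donor retains contribution at least $0.99$, except with probability $100\theta_H+O(\beta)$.

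The contribution of $h_j$ is at most the average contribution of $h_{j-2},h_{j-1},h_j$. So each piece contributes at most $1/3$. By (F1), a donor that retains $0.99$ therefore succeeds.

By (6), $\sum_{H\in\Phi}\bar x_H\theta_H\le2\bar x(\Phi)/M$ for every large family $\Phi$. Since $\pi\le O(\beta)\bar x$, the expected number of failed donors with heads in $\Phi$ is

$$O(1/M+\beta)\cdot\beta\kappa(\Phi). \tag{10}$$

Each sampled set $J$ is a union of families and has $\bar x(J)\le\kappa(J)$. By (5), $\sum_H\mu_J(H)\theta_H\le2P/M$, where the sum is over heads in large families.

By Lemma 4.2, the contents $S$ of a kit satisfy $\mathbb Ef(Z_1\cup\dots\cup Z_\ell\mid S)\le200/\sqrt s+O(\beta)$, where discarded gadgets count as zero. An exchanger loses a core location with probability $O(\beta)$. So the expected number of drawn gadgets of $\Phi$ that are not intact is at most

$$\big(6\cdot10^4/\sqrt s+O(1/M+\beta)\big)\cdot\beta\kappa(\Phi). \tag{11}$$

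*Special slots.* Let $w$ be the $r_0$-tail of a special head $H$. Test $Y(tw)$ with $t$ uniform in $[0,1]$. By (4) and (F2), $\mathbb Ef(H^{r_0}\cup Y(w))\ge\rho-1/M$.

The load constraints at $x^*$ force $w$ to vanish on $V_0$. Hence $\mathbb E\omega^w(X)=O(\beta)$, and $\omega^w(X)\le\varepsilon/4$ except with probability $O(\beta)$. In that case, (F1) and (F2) show that the slot has conditional expected value at least $\rho-5\varepsilon$. By (F3), its value is at least $\rho-6\varepsilon$, except with probability $1/(r_0\varepsilon^2)$. These failure probabilities are negligible even when summed over $PT$ slots.

*Step 5.* Given plans satisfying (8) and the pools, the number of tail locations in $C$ is a sum of independent indicators with mean $\mu\le(1-\varepsilon)b(C)$. It exceeds $b(C)+\sqrt{r_0}$ with probability at most

$$\frac{\mu}{(\varepsilon\mu+\sqrt{r_0})^2}\le\frac1{4\varepsilon\sqrt{r_0}}.$$

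So, except with probability $O(1/\sqrt{r_0})$, at most $P(\sqrt{r_0}+1)$ locations are taken back. Each costs a special slot at most $1/r_0$, for a total below $\varepsilon$. This gives (b). Only $O(\sqrt{r_0})$ further menus, gadgets and donors fail.

*Counting.* Fix a large family $\Phi$, and write $\kappa=\kappa(\Phi)>T'$. Since $x(\Phi)\le\kappa$, (8) shows that $\Phi$ has at most $4\gamma\kappa+O(W)$ vacancies beyond those caused by failures before step 5. The expected number of those failures is at most $5\gamma\kappa$ plus (10).

By our choice of constants, this expectation and (11) are both below $10^{-6}\beta\kappa/P$. By Markov's inequality, except with probability $1/(50P)$, the family has at most $\beta\kappa/1000$ vacancies and at most $\beta\kappa/1000$ gadgets that are not intact. This gives (c).

For (d), fix the pools, which are independent of the plans. By Lemma 4.3, the number of drawn gadgets of $\Phi$ that fit a given pair is Poisson with mean at least $(1-3\gamma)\beta\kappa/108-W\ge\beta\kappa/120$. It is at least $\beta\kappa/200$, except with probability $e^{-\Omega(\beta\kappa)}$. There are at most $P\kappa^6$ pairs, and $\kappa>T'$, so a union bound covers all of them. Removing the gadgets that are not intact gives (d).

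The exceptional probabilities sum to less than $1/2$. □

*Proof of Lemma 4.7.* By Lemma 4.6(a), class $K$ has at most $\lfloor x(K)\rfloor\le n_K$ successful menus and donors. Let $N_K(C)\in\{0,1,2\}$ be the number of its core positions that have color $C$. By definition,

$$\lambda(C)=\sum_Kx(K)N_K(C)+c(C)+b(C)+(1-\delta)|V_0\cap C|.$$

Let $N(C)$ be the number of locations of $C$ currently held, plus the number needed by the vacancies. Lemma 4.6(a) and step 5 give

$$N(C)\le\sum_Kn_KN_K(C)+c(C)+b(C)+|V_0\cap C|.$$

Summing over any union $S$ of colors, we obtain

$$N(S)\le\lambda(S)+2\sum_K|n_K-x(K)|+\delta|V_0|\le\lambda(S)+\tfrac15+\delta PTr_0<\lambda(S)+1.$$

Since $N(S)$ is an integer, it obeys every integer upper bound on $\lambda(S)$.

Taking $S=C$ gives $N(C)\le|C|$. A reserved pool has $n_K$ unused locations, so it can supply its own vacancies. Every other pool is a whole color, so the remaining vacancies can also take distinct unused locations. Taking $S$ to be the set of non-dummy locations shows that the budget is met.

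By Lemma 4.6(c) and (d), the vacancies can be greedily assigned distinct intact gadgets that fit. The three sets built from a gadget are disjoint, and each has value at least $2/3-0.02-0.01>\rho$. Every other donor gives up at most one piece, and so keeps value at least $0.65>\rho$. Successful menus and special slots have value at least $\rho-7\varepsilon$. By Lemma 4.4, we obtain exactly $k_i$ sets of type $i$. □

*Proof of Theorem 4.1.* It remains to answer the requests. We use the following form of the ellipsoid theorem (Grötschel et al., 1988, Chapter 6). Given a separation oracle for a nonempty rational polytope whose inequalities have polynomial encoding length, the ellipsoid method reaches a point of the polytope within polynomially many steps.

For each request, try all of the polynomially many guesses. For each guess, run the ellipsoid method on (2), (3) and the requested equations. Check (2) and the equations directly. When a candidate satisfies them, run the rest of the algorithm with that candidate, treating later requests recursively.

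If a test finds a violation of (3) at some point, return that inequality to the ellipsoid run that proposed the point, and abandon all later runs. If the rest of the algorithm yields neither a schedule nor a cut, abandon the current guess. There are at most $P+1$ nested requests, so the total time is polynomial.

If all requests are answered and all tests pass, Lemmas 4.6 and 4.7 give a schedule with probability at least $1/2$. The schedule can be checked, so the rounding can be repeated. With polynomially many repetitions and samples, all randomized steps in the whole execution behave as claimed with high probability.

Suppose the guesses up to some request are right. We claim that its ellipsoid run ends with a schedule or with a cut for an earlier request. We argue by backward induction on the requests. Every candidate leads to a schedule or a cut, by the previous paragraph for the last request and by induction otherwise. The polytope contains $x^\circ$, so the run cannot receive a cut of its own at every step. This proves the claim. The first request has no earlier request, so we obtain a schedule with value at least $(\rho-7\varepsilon)Q$.

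If $\mathrm{OPT}>0$, it lies between the smallest positive singleton value and $\max_iF_i(\mathcal V)$. Try all $Q$ in a geometric grid of ratio $1+\varepsilon$ on this range. Return the best schedule found, or the empty schedule if there is none. Some grid point lies in $[\mathrm{OPT}/(1+\varepsilon),\mathrm{OPT}]$, so the value is at least $(\rho-8\varepsilon)\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. □
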